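# How Small Can β₂ Be in Adam? The Exact Averaged Regret and the Exponent 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipped Adam is an instance of Follow-the-Regularized-Leader (FTRL), and Nguyen's bounds on its discounted regret are smallest at $\beta_2=\beta_1^2$. The online-to-nonconvex conversion, however, uses the *time average* of the discounted regret. We determine the worst case of this average for bounded gradients, including its leading constant as $\beta_1\to1$. Every $\beta_2\ge\beta_1^{8/3}$ attains the same optimal constant, and every exponent above $8/3$ is strictly worse. In dimension at least two, no online algorithm has a smaller constant than norm-based Adam on this range. In contrast, for the largest discounted regret over time, we prove that $2$ is the only optimal exponent.

## 1 Introduction

Adam (Kingma and Ba, 2015) updates the parameters of a model by increments $\Delta_t$ computed from past gradients $g_1,g_2,\ldots\in\mathbb R^d$. Its clipped form, without bias correction, is

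$$
\Delta_{t+1}=-\operatorname{clip}_D\Big(\frac{\alpha\, m_t}{\sqrt{V_t}}\Big),\qquad m_t=\sum_{j=1}^t\beta_1^{t-j}g_j,\qquad V_t=\sum_{j=1}^t\beta_2^{t-j}\|g_j\|^2. \tag{1}
$$

Here $\alpha>0$, $\beta_1,\beta_2\in(0,1)$, and $\operatorname{clip}_D$ is the projection onto the Euclidean ball of radius $D$. We set $\Delta_{t+1}=0$ if $V_t=0$. For $d=1$ this is one coordinate of Adam, and for $d\ge2$ it is the norm-based version.

Ahn et al. (2024) identified (1) as FTRL on discounted linear losses. Its performance is measured by the discounted regret

$$
R_T=\max_{\|u\|\le D}R_T(u),\qquad R_T(u)=\sum_{t=1}^T\beta_1^{T-t}\langle g_t,\Delta_t-u\rangle .
$$

Nguyen (2026) bounded $R_T$ on both sides of the curve $\beta_1=\sqrt{\beta_2}$ and found that the bounds are smallest on the curve. That paper also cautions that this minimizes a bound, which need not minimize the regret.

There is a second gap between such bounds and the choice of $\beta_2$. In the conversion of Ahn and Cutkosky (2024, Lemma 7), the online learner affects the stationarity guarantee through

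$$
\frac1{DT}\,\mathbb E\Big[\beta_1R_T(u_T)+(1-\beta_1)\sum_{t=1}^TR_t(u_t)\Big],
$$

for certain comparators $u_t$. Over a long run only the average matters, and an adversary who can make $R_t$ large once may be unable to keep it large. We therefore distinguish the *averaged regret* from the *peak regret*:

$$
\bar R=\limsup_{T\to\infty}\ \sup_{\|g_t\|\le G}\ \frac1T\sum_{t=1}^TR_t,\qquad \hat R=\sup_T\ \sup_{\|g_t\|\le G}R_T .
$$

Which values of $\beta_2$ minimize $\bar R$?

**Contributions.** We measure regret in units of $U=DG/\sqrt{1-\beta_1^2}$.

- In Section 2, Theorems 1 and 5 give matching upper and lower bounds on $\bar R/U$. The leading constant is an explicit function of the learning rate and the ratio $(1-\beta_2)/(1-\beta_1)$. Corollary 2 gives $\bar R\le U+O(DG)$ uniformly over $\beta_2\in[\beta_1^{8/3},1)$, whereas every online algorithm has $\bar R\ge U$ when $d\ge2$.
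- In Section 3, Theorem 6 characterizes all asymptotically optimal parameters. With $\beta_2=\beta_1^k$ and the best $\alpha$, the ratio $\bar R/U$ tends to $1$ **if and only if $k\le 8/3$**.
- In Section 4, Theorem 8 shows that the best limit of $\hat R/U$ is $\sqrt2$, and that only $k=2$ attains it.

**Notations.** By scaling, all proofs take $D=G=1$. We write

$$
\delta=1-\beta_1,\qquad \rho=1-\beta_2,\qquad c=\rho/\delta,\qquad \kappa=c/4,\qquad \theta=\alpha\sqrt{2c}/D .
$$

If $\beta_2=\beta_1^k$, then $c\to k$ as $\beta_1\to1$. By Bernoulli's inequality, $\beta_2\ge\beta_1^{8/3}$ implies $c\le8/3$.

Let $q_t=\|g_t\|^2$ and $v_t=\rho V_t$, so that $v_t=\beta_2v_{t-1}+\rho q_t\in[0,1]$. Further, let

$$
s_t=\sqrt{v_t},\qquad \eta=\alpha\sqrt\rho=\theta\sqrt{\delta/2},\qquad \lambda_t=s_t/\eta,\qquad \gamma_t=\lambda_t-\beta_1\lambda_{t-1}.
$$

Then $x_t:=-\Delta_{t+1}=\operatorname{clip}_1(m_t/\lambda_t)$, and we put $r_t=\|x_t\|$. The quantities $m_0,v_0,x_0$ are zero. Our lower bounds for Adam use scalar gradients, so they hold in every dimension.

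### 1.1 Related Works

**Adam as an online learner.** The online-to-nonconvex framework is due to Cutkosky et al. (2023). For $\beta_2=\beta_1^2$, Ahn and Cutkosky (2024, Theorem 9) obtain $\hat R\le4U$ from the scale-free analysis of Orabona and Pál (2018). The order $U$ is minimax for discounted regret (Zhang et al., 2024). For $\beta_2\ge\beta_1^2$, the bound of Nguyen (2026) has order $U/\sqrt c$, which diverges as $\beta_2\to1$. For $\beta_2<\beta_1^2$, it requires an exponentially decaying learning rate.

The closest later work is Xie et al. (2026), who also analyze the sum of the discounted regrets. They obtain rates of optimal order for clipped Adam with a stabilizer $\nu$. One of their sufficient conditions is $\beta_2\ge\max\{1-\nu/(G+\sigma),\beta_1^4\}$, where $\sigma$ is the noise level. Liu (2026) and Pang (2026) use the framework under heavy-tailed noise. We know of no earlier determination of the leading constant of $\bar R$, or of the values of $\beta_2$ that minimize it.

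**Choosing the momentum factors.** Reddi et al. (2018) and Heilman and Mohanty (2026) exploit the finite memory of $V_t$ with periodic gradients of unequal sizes. Our adversary uses the same weakness, although their regret concerns the iterates rather than the increments. Orvieto and Gower (2025) give empirical support for $\beta_1=\beta_2$.

## 2 Averaged Discounted Regret of Adam

### 2.1 An Upper Bound with the Exact Constant

Let $\phi(z)=\max_{0\le r\le1}(r-zr^2)$. This equals $1/(4z)$ for $z\ge1/2$ and $1-z$ for $z\le1/2$. Define

$$
b=4\phi(1-\kappa)=\begin{cases}1/(1-\kappa),&c\le2,\\ c,&c\ge2,\end{cases}\qquad N(v)=v+\kappa(1-v),
$$

$$
h_c(v)=b(1-v)+\frac{v^2}{N(v)},\qquad A(c,\theta)=\max_{0<v\le1}\frac{\sqrt v}{2}\Big(\theta+\frac{h_c(v)}{\theta}\Big). \tag{2}
$$

Since $0\le h_c\le b+1$, the maximum is attained and $A$ is continuous on $[0,\infty)\times(0,\infty)$. Taking $v=1$ gives

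$$
A(c,\theta)\ge\tfrac12(\theta+1/\theta)\ge1. \tag{3}
$$

**Theorem 1.** *For every $K\ge1$ there are $C,\delta_0>0$ such that the following holds. If $\delta\le\delta_0$, $c\le K$ and $1/K\le\theta\le K$, then for every $d$, every $T$ and all gradients with $\|g_t\|\le G$,*

$$
\frac1T\sum_{t=1}^TR_t\le A(c,\theta)\,U+C\,DG+\frac{C\,U}{(1-\beta_2)T}.
$$

We first give the main consequence.

**Corollary 2.** *There is a universal constant $C$ such that, for all $\beta_1\in(0,1)$ and $\beta_2\in[\beta_1^{8/3},1)$, Adam with $\alpha=D\sqrt{\frac{1-\beta_1}{2(1-\beta_2)}}$ satisfies*

$$
\bar R\le U+C\,DG .
$$

*If $d\ge2$, every online algorithm has $\bar R\ge U$, with regret taken in expectation for randomized algorithms.*

*Proof.* Here $\theta=1$ and $c\le8/3$, so $A(c,1)=1$ by Lemma 7 below. Apply Theorem 1 if $\delta\le\delta_0$, and the trivial bound $R_t\le2/\delta$ otherwise.

The lower bound uses the orthogonal adversary of Abernethy et al. (2008). Let $g_t$ be a unit vector orthogonal to $m_{t-1}$, multiplied by a fresh uniform sign. Then $\mathbb E\langle g_t,\Delta_t\rangle=0$ and $\|m_t\|^2=\beta_1^2\|m_{t-1}\|^2+1$. Hence $\mathbb ER_t=\|m_t\|\to U$. ∎

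**Remark 3.** Implementations multiply $(1-\beta_1)m_t/\sqrt{v_t}$ by a learning rate. In that convention, Corollary 2 uses the learning rate $D/\sqrt{2(1-\beta_1)}$, which depends on neither $\beta_2$ nor $G$. Theorem 1 holds for each gradient sequence, so it also covers non-oblivious adversaries.

### 2.2 Proof of Theorem 1

**Proof Sketch.** We use a form of the FTRL inequality that is an equality while clipping is inactive. After averaging over time, the contribution of round $t$ is controlled by $r_{t-1}$, $v_{t-1}$ and $q_t$. We maximize over $r_{t-1}$. The result is convex in $q_t$, so it lies below its chord on $[0,1]$. In the chord we can replace $q_t$ by $v_{t-1}$, because the difference telescopes. What remains is the function maximized in (2).

The first step is the standard FTRL argument (see Orabona, 2019, Chapter 7), with its slack retained.

**Lemma 4.** *Suppose $g_1\ne0$, and let $z_t=\frac{\|g_t-\gamma_tx_{t-1}\|^2}{2\lambda_t}-\frac{\gamma_t}2r_{t-1}^2$. There are numbers $\xi_t\ge0$ such that, for all $T$,*

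$$
R_T=\lambda_T\Big(r_T-\frac{r_T^2}2\Big)+\sum_{t=1}^T\beta_1^{T-t}(z_t-\xi_t).
$$

*Moreover, $\xi_t=0$ if $\|m_{t-1}\|\le\lambda_{t-1}$ and $\|m_t\|\le\lambda_t$.*

*Proof.* The point $x_t$ maximizes $f_t(x)=\langle m_t,x\rangle-\frac{\lambda_t}2\|x\|^2$ over the unit ball. Let $\Phi_t=f_t(x_t)$ and $e_t=g_t-\gamma_tx_{t-1}$. We have

$$
f_t(x)=\beta_1f_{t-1}(x)+\langle g_t,x\rangle-\tfrac{\gamma_t}2\|x\|^2,
$$

so $\nabla f_t(x_{t-1})=\beta_1\nabla f_{t-1}(x_{t-1})+e_t$. Optimality of $x_{t-1}$ gives $\langle\nabla f_{t-1}(x_{t-1}),x_t-x_{t-1}\rangle\le0$. Therefore

$$
\Phi_t-f_t(x_{t-1})\le\langle e_t,x_t-x_{t-1}\rangle-\frac{\lambda_t}2\|x_t-x_{t-1}\|^2\le\frac{\|e_t\|^2}{2\lambda_t}.
$$

If neither point is clipped, then $\nabla f_{t-1}(x_{t-1})=0$ and $\lambda_t(x_t-x_{t-1})=e_t$, so both inequalities are equalities. Writing $\xi_t$ for the slack, we obtain

$$
\langle g_t,\Delta_t\rangle=\beta_1\Phi_{t-1}-\Phi_t+z_t-\xi_t .
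$$

Sum with weights $\beta_1^{T-t}$ and add the comparator term $\|m_T\|$. Finally, $\|m_T\|-\Phi_T=\lambda_T(r_T-r_T^2/2)$, whether or not $x_T$ is clipped. ∎

*Proof of Theorem 1.* Leading zero gradients contribute nothing, so assume $g_1\ne0$. All implicit constants depend only on $K$. We take $\delta_0$ small enough that $\beta_2\ge1/2$. Note that $\eta=\Theta(\sqrt\delta)$ and $\rho=O(\delta)$.

*Step 1: averaging.* Write $z_t=S_t-\frac{\gamma_t}2r_{t-1}^2+E_t$, where

$$
S_t=\frac{\eta q_t}{2s_t},\qquad E_t=\frac{\gamma_t^2r_{t-1}^2-2\gamma_t\langle g_t,x_{t-1}\rangle}{2\lambda_t}.
$$

Since $\eta\gamma_t=s_t-s_{t-1}+\delta s_{t-1}$, we have

$$
\delta\lambda_{t-1}\Big(r_{t-1}-\frac{r_{t-1}^2}2\Big)+z_t=P_t+S_t+E_t, \tag{4}
$$

where

$$
P_t=\frac\delta\eta\Big[s_{t-1}r_{t-1}-r_{t-1}^2\Big(s_{t-1}+\frac{s_t-s_{t-1}}{2\delta}\Big)\Big].
$$

Let $Z_t=\sum_{j\le t}\beta_1^{t-j}z_j$. Then $\delta\sum_{t\le T}Z_t=\sum_{t\le T}z_t-\beta_1Z_T$.

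From $s_t\ge(1-\rho)s_{t-1}$ we get $\gamma_t\ge-\rho/\eta$, and hence $z_t\ge-\frac12(\gamma_t+\rho/\eta)$. Since $\sum_t\beta_1^{T-t}\gamma_t=\lambda_T\le1/\eta$, it follows that $Z_T\ge-(1+c)/(2\eta)$. Lemma 4 and (4) now give

$$
\delta\sum_{t=1}^TR_t\le\sum_{t=1}^T(P_t+S_t+E_t)+O(\delta^{-1/2}). \tag{5}
$$

*Step 2: the terms $S_t$ and $E_t$.* Lemma 9 in the appendix, with $\ell(v)=v^{-1/2}$, yields

$$
\sum_{t=1}^TS_t\le\frac\eta2\sum_{t=1}^Ts_{t-1}+O(\sqrt\delta/\rho). \tag{6}
$$

Next, we have

$$
s_t-s_{t-1}=\frac{\rho(q_t-v_{t-1})}{s_t+s_{t-1}} \tag{7}
$$

and $s_{t-1}\le\sqrt2s_t$. Thus $\eta|\gamma_t|\le\rho q_t/s_t+O(\delta s_t)$. Using $\sqrt{\rho q_t}\le s_t$ and $\sqrt\rho=O(\eta)$, we obtain

$$
|E_t|\le\frac{\sqrt{q_t}\,\eta|\gamma_t|}{s_t}+\frac{(\eta\gamma_t)^2}{2\eta s_t}=O\Big(\frac{\rho q_t^{3/2}}{v_t}+\delta\Big). \tag{8}
$$

Take $\ell(v)=\min\{1/v,1/\sqrt{\rho v}\}$. Then $\sqrt{q_t}/v_t\le\ell(v_t)$, so Lemma 9 gives $\sum_tq_t^{3/2}/v_t\le T+2\rho^{-3/2}$. Consequently,

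$$
\sum_{t=1}^T|E_t|=O(\delta T+\sqrt\delta/\rho). \tag{9}
$$

*Step 3: the term $P_t$.* Fix $t$ and write $s=s_{t-1}$, $v=s^2$. Then $P_t\le\frac\delta\eta H(q_t)$, where

$$
H(q)=\max_{0\le r\le1}\Big[sr-r^2\Big(s+\frac{\sqrt{\beta_2v+\rho q}-s}{2\delta}\Big)\Big].
$$

This is a maximum of convex functions of $q$, so $H(q)\le(1-q)H(0)+qH(1)$ on $[0,1]$.

Since $1-\sqrt{\beta_2}=\rho/2+O(\rho^2)$, we have $H(0)=s\phi(1-\kappa)+O(\delta)=bs/4+O(\delta)$.

For $H(1)$, let $s'=\sqrt{v+\rho(1-v)}\in[s,s+\sqrt\rho]$. Then $(s'-s)/(2\delta)\ge\kappa(1-v)/s'$. Maximizing over all real $r$ and using $N(v)\ge v$ gives

$$
H(1)\le\frac{vs'}{4(ss'+\kappa(1-v))}\le\frac{vs'}{4N(v)}\le\frac{v^{3/2}}{4N(v)}+\frac{\sqrt\rho}4 .
$$

With $\psi(v)=v^{3/2}/N(v)-b\sqrt v$, these bounds combine to

$$
4H(q_t)\le s_{t-1}h_c(v_{t-1})+\psi(v_{t-1})(q_t-v_{t-1})+O(\sqrt\delta).
$$

The derivative of $s\mapsto\psi(s^2)$ is $3s^2/N-2(1-\kappa)s^4/N^2-b$, where $N=N(s^2)\ge s^2$. It is therefore $O(1)$, uniformly as $c\to0$. Also, $v_t-v_{t-1}=\rho(q_t-v_{t-1})$ and $|s_t-s_{t-1}|\le\sqrt\rho$. Hence

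$$
\psi(v_{t-1})(q_t-v_{t-1})=\frac1\rho\int_{v_{t-1}}^{v_t}\psi(w)\,dw+O(\sqrt\rho).
$$

The integrals telescope, which gives

$$
\sum_{t=1}^TP_t\le\frac{\delta}{4\eta}\sum_{t=1}^Ts_{t-1}h_c(v_{t-1})+O(\delta T+\sqrt\delta/\rho). \tag{10}
$$

*Step 4: conclusion.* For every $v\in[0,1]$,

$$
\sqrt v\Big(\frac\eta2+\frac{\delta h_c(v)}{4\eta}\Big)=\sqrt{\frac\delta2}\cdot\frac{\sqrt v}2\Big(\theta+\frac{h_c(v)}\theta\Big)\le\sqrt{\frac\delta2}\,A(c,\theta). \tag{11}
$$

Insert (6), (9) and (10) into (5), apply (11), and divide by $\delta T$. The theorem follows because $(2\delta)^{-1/2}\le U$ and $\delta^{-1/2}=O(\sqrt\delta/\rho)$. ∎

### 2.3 The leading constant is tight

**Theorem 5.** *Under the assumptions of Theorem 1, with $C$ and $\delta_0$ again depending only on $K$, there is a fixed sequence $g_t\in\{-G,0,G\}$ such that*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR_t\ge\big(A(c,\theta)-C\delta^{1/4}\big)U .
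$$

The adversary switches rapidly between *active* rounds ($|g_t|=1$) and *silent* rounds ($g_t=0$), as a chattering control does in optimal control. The fraction of active rounds sets $v_t$, and their signs set $m_t$.

*Proof.* Let $v$ attain the maximum in (2). By (3) and $h_c\le b+1$, it is bounded below by a positive constant depending only on $K$. Put $\varepsilon=\delta^{1/4}$.

*Magnitudes.* Split time into blocks of length $L=\lceil\delta^{-3/4}\rceil$. In each block, the first $\lceil vL\rceil$ rounds are active and the rest are silent. Then $v_t$ approaches a periodic sequence with mean $\lceil vL\rceil/L$ and oscillation at most $\rho L$. Thus $s_t=\sqrt v+O(\varepsilon)$ for all large $t$.

Set $B=(\sqrt v-C_1\varepsilon)/\eta$, where $C_1=C_1(K)$ is large enough that $B+1\le\lambda_t$ for all large $t$.

*Signs.* For $q\in\{0,1\}$, let $r^{(q)}\in[0,1]$ attain $\phi(1-\kappa+\kappa q/v)$. We use the steering rule of Lemma 10, with $n_0=\lceil4B+2\rceil=O(\varepsilon L)$. The last $n_0$ active rounds of each block steer to $r^{(0)}B$. The other active rounds steer to $r^{(1)}B$.

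By Lemma 10, $|m_t|\le B+1$, so $\xi_t=0$ for all large $t$. A silent stretch changes $m_t$ by a factor $1-O(\varepsilon)$. Therefore, in every late block, $r_{t-1}=r^{(q_t)}+O(\varepsilon)$ in all but $O(\varepsilon L)$ rounds.

*Regret.* For large $t$, (7) and (8) give $E_t=O(\delta)$ and

$$
S_t=\frac{\eta q_t}{2\sqrt v}+O(\varepsilon\sqrt\delta),\qquad
P_t=\frac{\delta\sqrt v}{\eta}\Big[r_{t-1}-r_{t-1}^2\Big(1-\kappa+\frac{\kappa q_t}v\Big)\Big]+O(\varepsilon\sqrt\delta).
$$

The bracket is bounded in every round. Outside the exceptional rounds it equals $\phi(1-\kappa+\kappa q_t/v)+O(\varepsilon)$. Moreover,

$$
(1-v)\phi(1-\kappa)+v\,\phi(1-\kappa+\kappa/v)=h_c(v)/4 .
$$

By the identity in (11), the mean of $P_t+S_t+E_t$ over a late block is $\sqrt{\delta/2}\,(A(c,\theta)+O(\varepsilon))$.

The $z_t$ are bounded and the $\xi_t$ eventually vanish. Lemma 4 and (4) therefore give

$$
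\frac\delta T\sum_{t\le T}R_t=\frac1T\sum_{t\le T}(P_t+S_t+E_t)+o(1)\qquad(T\to\infty).
$$

The claim follows from $U=(1+O(\delta))/\sqrt{2\delta}$. ∎

## 3 The Threshold $\beta_2=\beta_1^{8/3}$

Let $A^*(c)=\min_{\theta>0}A(c,\theta)$. The minimum exists by (3) and continuity.

**Theorem 6.** *Consider any sequence of parameters $(\beta_1,\beta_2,\alpha)$ with $\beta_1\to1$, in any dimension. Then $\liminf\bar R/U\ge1$, and*

$$
\frac{\bar R}U\to1\quad\Longleftrightarrow\quad \theta\to1\ \text{ and }\ \limsup\frac{1-\beta_2}{1-\beta_1}\le\frac83 .
$$

*If $\beta_2=\beta_1^k$ for a fixed $k>0$, then $\inf_\alpha\bar R/U\to A^*(k)$.*

The next lemma locates the threshold. It also shows that the cost of a short second-moment memory is $A^*(c)\sim\sqrt c/2$ as $c\to\infty$.

**Lemma 7.** *If $0\le c\le8/3$, then $A^*(c)=A(c,1)=1$. If $c>8/3$, then*

$$
1<\max\Big\{\frac{3c}{4\sqrt{3c-4}},\ \frac{\sqrt c}2\Big\}\le A^*(c)\le\frac{c}{2\sqrt{c-1}} .
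$$

*Proof.* With $w=1-v$, direct expansion gives

$$
h_c(v)=1+(b-1-\kappa)w+\frac{\kappa^2w^2}{N(v)}. \tag{12}
$$

Suppose $\kappa\le2/3$. The coefficient $b-1-\kappa$ equals $\kappa^2/(1-\kappa)$ if $\kappa\le1/2$, and $3\kappa-1$ otherwise. In both cases it is at most $1$. Since $N(v)\ge\kappa$, the last term of (12) is at most $\kappa w^2$. Hence

$$
1+h_c(v)\le2+w+\tfrac34w^2\le2(1-w)^{-1/2}.
$$

This says $A(c,1)\le1$, and (3) gives equality.

Now suppose $\kappa>2/3$, and let $a=3\kappa-1>1$. The AM–GM inequality and (12) give

$$
A^*(c)^2\ge v\,h_c(v)\ge(1-w)(1+aw).
$$

At $w=(a-1)/(2a)$, the right side equals $\frac{(a+1)^2}{4a}=\frac{9c^2}{16(3c-4)}>1$. Taking instead $v=1/2$ and using $h_c(v)\ge c(1-v)$ gives $A^*(c)^2\ge c/4$.

For the upper bound, use $h_c(v)\le c-(c-1)v$ and $\theta=\sqrt{c/2}$. The resulting bound on the function in (2) is maximized at $v=c/(2c-2)$, with value $c/(2\sqrt{c-1})$. ∎

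*Proof of Theorem 6.* Every subsequence has a further subsequence along which $(c,\theta)\to(c_0,\theta_0)\in[0,\infty]^2$. If $\theta_0\in\{0,\infty\}$ or $c_0=\infty$, then $\bar R/U\to\infty$ by Lemma 11. Otherwise, Theorems 1 and 5 give $\bar R/U\to A(c_0,\theta_0)$.

By (3) and Lemma 7, this limit is at least $1$, with equality exactly when $\theta_0=1$ and $c_0\le8/3$. This proves the first two claims.

If $\beta_2=\beta_1^k$, every such limit is at least $A^*(k)$. That value is attained by holding $\theta$ at a minimizer of $A(k,\cdot)$. ∎

## 4 When is $\beta_1=\sqrt{\beta_2}$ the only optimal choice? The Peak Regret

For the averaged regret, $\beta_2=\beta_1^2$ is an interior point of the optimal range. It is singled out once the adversary may choose the time at which regret is measured.

**Theorem 8.**

1. *If $\beta_2=\beta_1^2$ and $\alpha=D/\sqrt2$, then $\hat R\le\sqrt2\,U+2DG(1-\beta_1^2)^{-1/4}$.*
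2. *Along any sequence of parameters with $\beta_1\to1$, we have $\liminf\hat R/U\ge\sqrt2$. If $\hat R/U\to\sqrt2$, then $c\to2$. If $c\to0$, then $\hat R/U\to\infty$.*

Part 1 is the usual scale-free estimate with its constant tracked. The new content is part 2.

*Proof of part 1.* Assume $g_1\ne0$. Here $0\le\gamma_t\le\lambda_t$, so $z_t\le S_t+\sqrt{q_t}\,\gamma_t/\lambda_t$. From $\rho q_t=s_t^2-\beta_1^2s_{t-1}^2$ and $\sqrt{q_t}\le q_t^{1/4}\le\rho^{-1/4}\sqrt{s_t}$, we get

$$
S_t\le\frac\eta\rho(s_t-\beta_1s_{t-1}),\qquad \frac{\sqrt{q_t}\,\gamma_t}{\lambda_t}\le2\rho^{-1/4}\big(\sqrt{s_t}-\sqrt{\beta_1s_{t-1}}\big).
$$

The first bound telescopes with weights $\beta_1^{T-t}$. The second is nonnegative and telescopes with the larger weights $\beta_1^{(T-t)/2}$. Lemma 4 gives $R_T\le\frac1{2\eta}+\frac\eta\rho+2\rho^{-1/4}$. Substitute $\eta=\sqrt{\rho/2}$. ∎

*Proof of part 2.* **Setup.** Pass to a subsequence along which $c$ and $\theta$ converge in $[0,\infty]$. Since $\hat R\ge\bar R$, Lemma 11 gives $\hat R/U\to\infty$ unless $\lim\theta\in(0,\infty)$ and $\lim c<\infty$. Assume both.

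Suppose first that $c\to0$. Take $g_1=1/(1+\beta_1)$ and $g_t=(-1)^{t-1}$ for $2\le t\le T=\lfloor1/\delta\rfloor$. Then $m_t=(-1)^{t-1}/(1+\beta_1)$ and $v_t\le c$. Every round after the first has loss at least $\min\{1,\eta/(2\sqrt c)\}$, and its weight in $R_T$ is $\Omega(1)$. Thus

$$
R_T/U=\Omega\big(\min\{\delta^{-1/2},\theta/\sqrt c\}\big)\to\infty .
$$

From now on, $c,\theta\in(0,\infty)$ denote the limits. It suffices to prove $\liminf\hat R/U\ge\sqrt2$, with strict inequality when $c\ne2$.

**Adversary.** Fix $\tau>0$ and a small $a>0$. Use a long active warm-up, then $\lfloor a/\delta\rfloor$ silent rounds, and finally $\lfloor\tau/\delta\rfloor$ active rounds ending at time $T$.

Apply Lemma 10 with $B=e^{-ca}/\eta$. All active rounds steer to $0$, with two exceptions. The final $n_0$ rounds steer to $B$. If $c>2$, so do the last $n_0$ rounds of the warm-up.

Let $t_0$ be the first time with $v_{t_0}\ge1-\delta$. For each $\delta$, make the warm-up so long that $\beta_1^{T-t_0}\le\delta$ and the rounds $t\le t_0$ contribute at most $1$, in absolute value, to the sum in Lemma 4.

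**Regret Analysis.** Let $t_1$ be the last silent round, and put $y=\delta(t-t_1)$. Uniformly over $t_0\le t\le T$, we have $v_t=v(y)+o(1)$, where

$$
v(y)=\begin{cases}1,&y\le-a,\\ e^{-c(y+a)},&-a\le y\le0,\\ 1-(1-e^{-ca})e^{-cy},&0\le y\le\tau.\end{cases}
$$

For small $\delta$ this gives $\lambda_t\ge B+1$ for $t\ge t_0$. Hence $\xi_t=0$ for $t>t_0$. In these rounds, (7) and (8) also give $\gamma_t=O(\sqrt\delta)$ and $E_t=O(\delta)$.

Multiply the identity of Lemma 4 by $\sqrt{2\delta}$, and note that $\eta\sqrt{2\delta}/\delta\to\theta$. The terms behave as follows.

- We have $r_T=1-O(a)+o(1)$. The terminal term is therefore $\sqrt{v(\tau)}/\theta+O(a^2)+o(1)$.
- The terms $S_t$ form a Riemann sum with limit $\frac\theta2\big[e^{-\tau-a}+\int_0^\tau e^{y-\tau}v(y)^{-1/2}dy\big]$.
- The terms $E_t$ contribute $o(1)$. So do the terms $-\gamma_tr_{t-1}^2/2$ of the active rounds, because $r_{t-1}=O(\sqrt\delta)$ in all but $O(\delta^{-1/2})$ of them.
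- In silent rounds, $\gamma_t=(1-c/2+o(1))\delta\lambda_{t-1}$. If $c\le2$, then $r_{t-1}=o(1)$. If $c>2$, then $s_{t-1}r_{t-1}^2=1+O(a)+o(1)$. These rounds contribute $ae^{-\tau}(c/2-1)_+/\theta+O(a^2)+o(1)$.

Let $I=\int_0^\tau e^{(1-c)y}dy$. Using $v(y)=1-cae^{-cy}+O(a^2)$ on $[0,\tau]$, we obtain

$$
\liminf\frac{\hat R}U\ge\frac1\theta+\frac\theta2+ae^{-\tau}\Big[\frac{\theta c}4I-\frac\theta2-\frac{c\,e^{(1-c)\tau}}{2\theta}+\frac{(c/2-1)_+}\theta\Big]+O(a^2).
$$

Letting $a\to0$ gives the lower bound $1/\theta+\theta/2\ge\sqrt2$, which is strict unless $\theta=\sqrt2$.

If $\theta=\sqrt2$, the identity $e^{(1-c)\tau}=1+(1-c)I$ shows that $\sqrt2$ times the bracket equals

$$
\frac{c^2}2I-\frac c2-1+\Big(\frac c2-1\Big)_+\ \xrightarrow{\ \tau\to\infty\ }\ \begin{cases}+\infty,&c\le1,\\[2pt] \dfrac{2-c}{2(c-1)},&1<c\le2,\\[8pt] \dfrac{(c-2)^2}{2(c-1)},&c>2.\end{cases}
$$

The limit is positive for every $c\ne2$. Choosing $\tau$ large and then $a$ small gives the strict inequality. ∎

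## 5 Conclusion and Future Works

The optimal choice of $\beta_2$ depends on how the discounted regret is aggregated over time. The peak regret selects the exponent $2$. The averaged regret, which is the one used in the online-to-nonconvex conversion, is asymptotically optimal exactly for exponents up to $8/3$. That range includes $\beta_2=\beta_1$ and values of $\beta_2$ arbitrarily close to $1$.

Our results concern clipped Adam with bounded gradients, and the constants are exact only as $\beta_1\to1$. For $d=1$, optimality is within the Adam family. The lower bounds concern regret, and it remains open whether some objective function exhibits the same threshold in its optimization error.

## A Technical Lemmas

**Lemma 9.** *Suppose $g_1\ne0$, and let $\ell:(0,1]\to[0,\infty)$ be non-increasing and integrable. Then*

$$
\sum_{t=1}^Tq_t\ell(v_t)\le\sum_{t=1}^Tv_t\ell(v_t)+\frac1\rho\int_0^1\ell .
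$$

*Proof.* We have $q_t-v_t=\frac{\beta_2}\rho(v_t-v_{t-1})$. Monotonicity gives $\ell(v_t)(v_t-v_{t-1})\le\int_{v_{t-1}}^{v_t}\ell$, for either order of the endpoints. Sum over $t$. ∎

For $d=1$, say that round $t$ *steers to* $M$ if $g_t=1$ when $\beta_1m_{t-1}\le M$, and $g_t=-1$ otherwise.

**Lemma 10.** *Let $B\ge0$ satisfy $\delta(B+1)\le1/2$, and let $n_0=\lceil4B+2\rceil$. Suppose every round is silent or steers to a point of $[0,B]$. Then $|m_t|\le B+1$ for all $t$. If the $n_0$ rounds ending at $t$ all steer to $M$, then $|m_t-M|\le1$.*

*Proof.* Suppose $|m_{t-1}|\le B+1$. A step $+1$ ends in $[-B,B+1]$, a step $-1$ ends in $[-1,B]$, and a silent round does not increase $|m|$. This proves the first claim. In a round that steers to $M$,

$$
|m_t-M|=\big|\,|\beta_1m_{t-1}-M|-1\,\big|\le\max\{1,\ |m_{t-1}-M|-\tfrac12\}.
$$

The initial distance is at most $2B+1$, which gives the second claim. ∎

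**Lemma 11.** *Let $\delta\to0$. If $\theta\to\infty$, or $\theta\to0$, or $c\to\infty$, then $\bar R/U\to\infty$.*

*Proof.* *Large $\theta$.* Take $g_t=(-1)^t$. As $t\to\infty$, we have $v_t\to1$ and $(-1)^tm_t\to1/(1+\beta_1)$. The loss per round tends to a limit that is at least $\min\{1,\eta/2\}$. Thus $\sqrt{2\delta}\,\bar R\ge\min\{\sqrt{2/\delta},\theta/2\}$.

*Small $\theta$.* Take independent signs $g_t$ with mean $\mu=\min\{1,\delta/(2\eta)\}$. Then $s_t=\sqrt{1-\beta_2^t}$, and $\mathbb E|m_t|$ converges to some $M\ge\mu/\delta$. Also, $\mathbb E[g_t\Delta_t]\ge-\mu\eta\,\mathbb E|m_{t-1}|/s_{t-1}$ for $t\ge2$. Therefore

$$
\liminf_t\mathbb ER_t\ge M(1-\mu\eta/\delta)\ge\mu/(2\delta).
$$

This gives $\sqrt{2\delta}\,\bar R\ge\min\{(2\delta)^{-1/2},1/(2\theta)\}$.

*Large $c$.* By the first two cases and passing to subsequences, we may assume $\theta=\Theta(1)$. Put $n=\lceil4/\rho\rceil$ and $J=\lfloor1/(4\eta)\rfloor$, so that $\delta(n+J)\to0$. Repeat the following cycle, which starts and ends at $m=0$.

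1. Play the pair $(1,-\beta_1)$ a total of $n$ times. All losses are nonnegative. Afterwards $m=0$ and $v\ge1/4$.
2. Play $1$ for $J$ rounds. Throughout, $v\ge1/4$, so the total loss is at least $-\sum_{j<J}2\eta j\ge-\eta J^2$.
3. Play $0$ for $n$ rounds. Afterwards $v\le1/16$ and $m=(1-o(1))J$.
4. Play $g_t=-\min\{1/4,\beta_1m_{t-1}\}$ until $m=0$. Throughout, $v\le1/16$ and $m\le J$, so $x\ge4\eta m$. After $j$ of these rounds, $m=J-j/4+o(J)$. The total loss is at least $(2-o(1))\eta J^2$.

Each cycle has loss $\Omega(1/\eta)$ and length $O(1/\rho+1/\eta)$. Using the comparator $u=0$, we get $\bar R=\Omega(\delta^{-1}\min\{\rho/\eta,1\})$. Hence $\bar R/U=\Omega(\min\{c,\delta^{-1/2}\})\to\infty$. ∎
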